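\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Copt}{C^*_{\max}}

\title{The exact memory cost of Graham's ratio\\ for unit-weight task trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider trees of tasks executed by $p\geq2$ processors that share one memory, in the pebble game model, where all times and file sizes equal one. Eyraud-Dubois, Marchal, Sinnen and Vivien proved that makespan and peak memory cannot be approximated together within factors $\alpha$ and $\beta$ independent of $p$. They showed that $\alpha\beta\geq 2p/(\lceil\log p\rceil+2)$, and that $\beta\geq p-1$ when $\alpha=1$.

We determine this trade-off exactly for $\alpha\leq2-1/p$. Below $2-1/p$, no finite $\beta$ is possible. At $\alpha=2-1/p$, trees of optimal sequential memory $S\geq3$ need exactly $p(S-1)+1$ memory in the worst case, so the best $\beta$ is $p$. For arbitrary $\alpha$, we remove the logarithm by proving $\alpha\geq1+(p-1)/\min\{p,\lfloor(3\beta-1)/2\rfloor\}$. When $C\leq\beta\leq p/C$, for a large absolute constant $C$, this bound is attained on the class of trees with $S\neq4$. Over all trees, the best product $\alpha\beta$ lies between $2p/3$ and $3p/4+O(\sqrt p)$. We also show that the decision problem is NP-complete for every fixed $p\geq2$.
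\end{abstract}

\section{Introduction}

Running several branches of a computation at once saves time, but the intermediate results of these branches must then be stored together. Trees are the simplest task graphs in which this conflict appears. They describe the evaluation of arithmetic expressions, as well as multifrontal sparse matrix factorization.

We study the conflict in the \emph{pebble game model}, where each task takes one unit of time and produces one unit of data for its parent. Each objective is easy to optimize alone~\cite{Hu,SU,Liu}. The question is which pairs $(\alpha,\beta)$ can be guaranteed on $p$ processors, where $\alpha$ is the ratio to the optimal makespan and $\beta$ is the ratio to the optimal peak memory.

Eyraud-Dubois, Marchal, Sinnen and Vivien~\cite{EMSV} proved that $\alpha$ and $\beta$ cannot both be constants. Their quantitative form of this theorem is
\begin{equation}\label{eq.old}
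\alpha\beta\ \geq\ \frac{2p}{\lceil\log p\rceil+2}.
\end{equation}
They raised the question of its tightness, and obtained the stronger bound $\beta\geq p-1$ in the case $\alpha=1$. These bounds do not rule out a makespan-optimal algorithm with $\beta=p$. They also leave open whether Graham's ratio $2-1/p$, which every list schedule achieves~\cite{Graham}, is compatible with $\beta=O(p/\log p)$. We show that neither is possible. Our contributions are the following.

\begin{itemize}
\item The exact trade-off for $\alpha\leq2-1/p$, for every $p\geq2$ (Theorems~\ref{thm.exact} and~\ref{thm.stacks}). Consider the trees of optimal sequential memory $S\geq3$. No amount of memory depending only on $p$ and $S$ guarantees a makespan ratio below $2-1/p$. The ratio $2-1/p$ can be guaranteed if and only if the memory is at least $p(S-1)+1$.
\item A lower bound for all $\alpha$, which improves~\eqref{eq.old} to $\alpha\beta>2p/3$ (Theorem~\ref{thm.curve}).
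\item An algorithm that exactly meets the bound of Theorem~\ref{thm.curve} on trees with $S\neq4$, provided that $\beta$ and $p/\beta$ exceed an absolute constant. On all trees it achieves $\alpha\beta\leq3p/4+O(\sqrt p)$ (Theorem~\ref{thm.delays} and Corollary~\ref{cor.curve}). We do not close the remaining factor $9/8$, which is due to the case $S=4$ alone.
\item NP-completeness for every fixed $p\geq2$ (Theorem~\ref{thm.np}). The reduction of~\cite{EMSV} needs a number of processors that grows with the instance.
\end{itemize}

Section~\ref{sec.related} discusses earlier work and Section~\ref{sec.model} sets up the model. Section~\ref{sec.complexity} contains the negative results, and Section~\ref{sec.algorithms} the algorithms.

\section{Background and Related Work}\label{sec.related}

\subsection{Pebble games on trees}

Sethi and Ullman~\cite{SU} minimized the number of registers needed to evaluate an expression sequentially, and Liu~\cite{Liu} solved the problem for weighted trees. Hu~\cite{Hu} minimized the makespan of unit-time trees when memory is unlimited.

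The closest work to ours is~\cite{EMSV}. There, inequality~\eqref{eq.old} is derived from the average memory usage, and $\alpha\beta\geq p$ is shown when arbitrary weights are allowed. We know of no published improvement of the unit-weight bounds. Other parallel variants use different machines, with dedicated load and arithmetic units~\cite{BJR}, or with one fast memory per processor~\cite{BPY}.

\subsection{Parallel scheduling with little memory}

Blumofe and Leiserson~\cite{BL} showed that strict multithreaded computations admit work-conserving schedules that use at most $p$ times the sequential space. Theorem~\ref{thm.stacks} adapts their busy-leaves idea, with a slightly sharper count. The new part is the lower bound showing that this count cannot be improved by a single unit. Blelloch, Gibbons and Matias~\cite{BGM} bound the additional space by a term proportional to $p$ times the depth, which gives no bounded ratio in our setting. Practical schedulers that enforce a memory limit have been designed for trees~\cite{ABM} and for general graphs~\cite{Lamprou}.

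We borrow three further ideas. Forcing a long task to start last is the classical way to make Graham's bound tight~\cite{Graham}. Smoothing a load by random initial delays is due to Leighton, Maggs and Rao~\cite{LMR}. The simulation of unboundedly many processors by $p$ is Brent's~\cite{Brent}.

\section{Model and objectives}\label{sec.model}

\subsection{Application and platform model}

An instance is a rooted tree $T$ with $n$ nodes. Its height $h$ is the number of nodes on a longest root-to-leaf path, and $\deg(v)$ is the number of children of $v$. The tree is \emph{binary} if all degrees are at most two. A node can start once its children have completed. It then runs for one time unit on one of $p$ identical processors. Its file occupies one unit of the shared memory from its start until its parent completes. The file of the root is present only while the root runs.

We may assume that start times are integers. Indeed, if they are all rounded down, the situation during $[t,t+1)$ is that of the original schedule just before time $t+1$.

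\subsection{Objectives}

Let $\Copt$ be the minimum makespan on $p$ processors, and let $M^*$ be the minimum peak memory. We have $\Copt\geq\max\{n/p,h\}$. An \emph{$(\alpha,\beta)$-approximation} returns, for every tree, a schedule of makespan $\Cmax\leq\alpha\Copt$ and peak memory at most $\beta M^*$. The factors $\alpha,\beta\geq1$ may depend on $p$. Our lower bounds on them hold regardless of the running time of the algorithm.

\subsection{Reversed schedules}

From now on, every schedule is read backwards in time. Its state is a set $F$ of nodes, the \emph{frontier}, which initially contains only the root. A \emph{step} runs a set $X\subseteq F$ of at most $p$ nodes and replaces them by their children. The other nodes of $F$ \emph{wait}. The files present during the step are those of $F$ and those of the children of $X$, so the step uses memory
\[
|F|+\sum_{v\in X}\deg(v).
\]
Summed over all steps, the memory equals $2n-1$ plus the total waiting time of the nodes. Splitting a step into several steps does not increase the peak. In particular, $M^*$ is attained by a sequential schedule.

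The \emph{class} $s(v)$ is the minimum peak memory of the subtree rooted at $v$, and the class of a tree is that of its root. Classes obey a recurrence of Sethi--Ullman type.

\begin{lemma}\label{lem.class}
If $v$ has children $c_1,\dots,c_d$ with $s(c_1)\geq\dots\geq s(c_d)$, then
\[
s(v)=\max\{d+1,\ s(c_1),\ s(c_2)+1,\ \dots,\ s(c_d)+d-1\}.
\]
\end{lemma}

\begin{proof}
This value is achieved by running $v$ and then the subtrees of $c_d,\dots,c_1$ one after the other. Conversely, running $v$ takes $d+1$ units. Moreover, each of the subtrees of $c_1,\dots,c_i$ uses at least $s(c_i)$ units in some later step. In the earliest such step, each of the other $i-1$ subtrees still has a node in the frontier.
\end{proof}

In particular, for $c\leq s(v)$, at most $s(v)-c+1$ children of $v$ have class at least $c$. The trees of class at most two are the paths.

\section{Complexity results in the pebble game model}\label{sec.complexity}

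We first show that two processors suffice for NP-hardness. We then turn to approximation ratios.

\subsection{NP-completeness for a fixed number of processors}

\begin{theorem}\label{thm.np}
For every fixed $p\geq2$, it is NP-complete to decide whether a tree has a schedule that meets given bounds on makespan and peak memory.
\end{theorem}

\begin{proof}
Membership in NP is clear. As in~\cite{EMSV}, we reduce from the strongly NP-complete problem 3-\textsc{Partition}~\cite{GJ}: given positive integers $a_1,\dots,a_{3m}$ of sum $mB$, split them into triples of sum $B$.

\textbf{The tree.} Put $D=(3m+1)B$. For $1\leq j\leq m$, put $c_j=D+3j$ and $t_j=jD+\sum_{i<j}c_i$, and let $L=t_m+c_m$. Below the root we attach $p-1$ paths of $L$ nodes each, and $3m$ stars. Star $i$ is a node with $a_i+mB-1$ leaf children. For each $j$, the $t_j$-th node of the first path receives $c_j$ \emph{extra leaves}. Together, the stars and the extra leaves have $L$ nodes, which we call \emph{side nodes}. The makespan bound is $L+1$ and the memory bound is $M=2p+D+3m-1$.

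To meet the makespan bound, each step after the first must run one node of every path and exactly one side node. Let $y_j$ be the number of side nodes in the frontier after step $t_j+1$, not counting the $c_j$ leaves that this step adds. The step uses memory $2(p-1)+c_j+1+y_j$. It therefore respects the bound if and only if
\begin{equation}\label{eq.check}
y_j\leq3m-3j.
\end{equation}

\textbf{From a partition to a schedule.} For $j=1,\dots,m$, run the three stars of the $j$-th triple one after the other, and then the $c_j$ extra leaves. The three stars have $D$ nodes in total, so they end at step $t_j+1$ and~\eqref{eq.check} holds. Every other step uses at most $2(p-1)+D+3m$ units.

\textbf{From a schedule to a partition.} After step $t_j+1$, suppose that $r$ stars are finished and that $u$ of the earlier extra leaves have not been run. Then~\eqref{eq.check} gives $0\leq u\leq r-3j$, and exactly $jD+u$ star nodes have been run. If $r>3j$, then $j<m$, and the finished stars alone have at least
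\[
r(mB+1)\geq(3j+1)mB+r>jD+u
\]
nodes. This is impossible, so $r=3j$ and $u=0$. Each unfinished star then has exactly one frontier node. If this node were a leaf, we would again have $j<m$, and at least $(3j+1)mB>jD$ star nodes would have been run. Hence the unfinished stars are untouched, and the $3j$ finished stars correspond to integers of sum $jB$. These sets grow with $j$, and their successive differences are the required triples.
\end{proof}

\subsection{Simultaneous approximation of both objectives}

All our lower bounds use the same outer tree. Let $U$ be a binary tree of class at least two, with $b$ nodes. Let $K\geq2$ be a multiple of $p-1$, and put $L=Kb/(p-1)$. The tree $H(U,K)$ consists of a path $v_1,\dots,v_{K+L}$ starting at the root, with a copy of $U$ attached below each of $v_1,\dots,v_K$.

\begin{lemma}\label{lem.host}
The class of $H(U,K)$ is that of $U$ plus one. Consider a schedule of this tree with peak memory at most $M$, and let $\tau$ be the number of steps before the one that runs $v_K$. Then at least $K-M$ copies of $U$ are finished within the first $\tau$ steps, and
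\[
\frac{\Cmax}{\Copt}\ \geq\ \left(1+(p-1)\frac{\tau}{Kb}\right)\frac{b}{b+p-1}.
\]
\end{lemma}

\begin{proof}
Let $k$ be the class of $U$. By Lemma~\ref{lem.class}, $v_K$ has class $\max\{3,k\}$, and $v_{K-1},\dots,v_1$ have class $k+1$.

After $\tau$ steps, the frontier contains $v_K$ and a node of each unfinished copy among the first $K-1$. So at most $M$ copies are unfinished.

We have $\Cmax\geq\tau+L$. With unlimited memory, we can run $v_1,\dots,v_K$ first, then give the rest of the path to one processor and $K/(p-1)$ copies to each of the others. Thus $\Copt\leq K+L$, and the stated bound equals $(\tau+L)/(K+L)$.
\end{proof}

Taking a path for $U$ already removes the logarithm from~\eqref{eq.old}.

\begin{theorem}\label{thm.curve}
Every $(\alpha,\beta)$-approximation on $p\geq2$ processors satisfies
\[
\alpha\ \geq\ 1+\frac{p-1}{q},\qquad\text{where } q=\min\left\{p,\left\lfloor\frac{3\beta-1}{2}\right\rfloor\right\}.
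\]
Consequently, $\alpha\beta\geq\frac13\left(1+\sqrt{2p-2}\right)^2>\frac23p$. This holds even on binary trees with $M^*=3$.
\end{theorem}

\begin{proof}
Let $U$ be a path with $b\geq2$ nodes, so that $M^*=3$, and put $M=\lfloor3\beta\rfloor$. In each of the first $\tau$ steps, some $v_i$ is in the frontier, and every running non-leaf node of a copy of $U$ takes two more units. Hence at most $q$ such nodes run per step, and $\tau\geq(K-M)(b-1)/q$. The first claim follows from Lemma~\ref{lem.host} when $K$ and $b$ tend to infinity. Since $\beta\geq(2q+1)/3$, we obtain
\[
3\alpha\beta\ \geq\ 2p-1+2q+\frac{p-1}{q}\ \geq\ 2p-1+2\sqrt{2p-2}.\qedhere
\]
\end{proof}

For $\alpha=2-1/p$, Theorem~\ref{thm.curve} only gives $\beta\geq(2p+1)/3$. To reach the exact value, we use the fact that this ratio leaves almost no room for idle processors during the first $\tau$ steps. We build a tree on which a schedule that keeps all processors busy must, at some point, hold $p$ nodes on each of $S-2$ nested levels.

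\begin{theorem}\label{thm.exact}
Let $p\geq2$ and $S\geq3$.
\begin{enumerate}
\item[(i)] For every $\alpha<2-1/p$ and every $M$, there is a binary tree with $M^*=S$ on which every schedule with $\Cmax\leq\alpha\Copt$ has peak memory greater than $M$.
\item[(ii)] There is a binary tree with $M^*=S$ on which every schedule with $\Cmax\leq(2-1/p)\Copt$ has peak memory at least $p(S-1)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take any binary tree $U$ of class $S-1$. Adding a path above its root makes $b$ arbitrarily large without changing the class. A schedule of $H(U,K)$ with peak memory at most $M$ has $\tau\geq(K-M)b/p$. The resulting bound in Lemma~\ref{lem.host} tends to $2-1/p$ as $K$ and $b$ grow.

For (ii), put $M=p(S-1)$. We construct a tree on which every schedule of peak memory at most $M$ has makespan ratio greater than $2-1/p$.

\textbf{The tree.} We define trees $U_2,\dots,U_{S-1}$, with $b_k$ the number of nodes of $U_k$, together with integers $R_k$ and $\Lambda_k$. The tree $U_k$ has a \emph{spine}, which is a path of $\ell_k$ nodes from the root to a leaf. Its nodes are numbered from $0$ and are said to have \emph{level} $k$. Some of them are \emph{forks}, and carry a copy of $U_{k-1}$ as a second subtree. The others are \emph{plain}.

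The tree $U_2$ has no fork, and $R_2=1$. For $k\geq3$, set $N_0=\Lambda_{k-1}$ and
\[
P_j=8pMb_{k-1}N_j,\qquad N_{j+1}=2P_j(N_j+1)\quad(0\leq j<2M),\qquad R_k=N_{2M}.
\]
Node $i<\ell_k-1$ of the spine is a fork if and only if $(i\bmod P_j)\geq P_j-N_j$ for some $j<2M$. Thus, for each $j$, a block of $N_j$ consecutive forks recurs with period $P_j$. For every $k\geq2$, we choose any
\[
\ell_k\geq4p(R_k+1),\qquad\text{and set}\qquad\Lambda_k=9Mb_k+R_k.
\]
Note that $R_k$ does not depend on $\ell_k$. For $k\geq3$ the spine has at least two forks, so Lemma~\ref{lem.class} shows inductively that $U_k$ has class $k$.

A node is \emph{$k$-typical} if it has level $k$ and is not among the last $R_k$ nodes of its spine. For $k\geq3$, the spine of $U_k$ has at most $\sum_j\ell_kN_j/P_j=\ell_k/(4pb_{k-1})$ forks. Hence, for all $k\geq2$,
\begin{equation}\label{eq.typical}
1+\#\{\text{nodes of $U_k$ that are not $k$-typical}\}\ \leq\ 1+R_k+\frac{\ell_k}{4p}\ \leq\ \frac{b_k}{2p}.
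\end{equation}
Our tree is $H(U_{S-1},K)$, which has class $S$. We regard $v_1,\dots,v_K$ as forks of level $S$.

\textbf{Memory usage when no processor is idle.} Fix a schedule of peak memory at most $M$. An \emph{interval} is a sequence of consecutive steps among the first $\tau$. A step is \emph{full} if it runs $p$ nodes. An interval is \emph{$k$-quiet} if all its steps are full and none of them runs a plain node of level greater than $k$. We prove the following statements for $2\leq k\leq S-1$.
\begin{itemize}
\item[$(A_k)$] If the first step of a $k$-quiet interval of length $R_k$ runs only $k$-typical nodes, then some step of the interval holds at least $pk$ files of nodes of level at most $k$.
\item[$(B_k)$] Every $k$-quiet interval of length $\Lambda_k$ has a step that holds at least $pk$ files of nodes of level at most $k$.
\end{itemize}
Statement $(A_2)$ holds because each $2$-typical node has a child.

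\emph{$(A_k)$ implies $(B_k)$.} Let $I$ consist of the first $9Mb_k$ steps of the interval, and let $c\leq p|I|/b_k$ be the number of copies of $U_k$ that are run entirely within $I$. We count the nodes run in $I$ that are not $k$-typical.

Any other copy of $U_k$ that is touched in $I$ has a frontier node just before or just after $I$, so there are at most $2M$ such copies. Each fork of level $k+1$ releases a copy of $U_k$, which is either one of the $c$ copies or is unfinished after $I$. So at most $c+M$ of these forks run. Each fork of higher level increases the number of frontier nodes of level greater than $k$. This number never decreases in a $k$-quiet interval, so at most $M$ such forks run. By~\eqref{eq.typical}, the count is at most
\[
\frac{cb_k}{2p}+2Mb_k+2M\ \leq\ \frac{|I|}{2}+4Mb_k\ <\ |I|.
\]
Some step of $I$ therefore runs only $k$-typical nodes. We apply $(A_k)$ to the $R_k$ steps starting there.

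\emph{$(B_{k-1})$ implies $(A_k)$.} Fix one spine of level $k$. We claim that every interval of length $N_{j+1}$ contains an interval of length $N_j$ in which no plain node of this spine runs. If at least $2P_j$ nodes of the spine run in the interval, they include $N_j$ consecutive forks, and the steps from the first to the last of these forks provide the subinterval. Otherwise, the steps that run no node of the spine number more than $2P_jN_j$ and form at most $2P_j$ intervals. One of these has length at least $N_j$.

Now take an interval as in $(A_k)$. Since $\ell_k>R_k$, every spine of level $k$ that is touched in it has a frontier node just before or just after it. There are thus at most $2M$ such spines. We apply the claim to them in turn, with $j=2M-1,2M-2,\dots$, each time inside the interval obtained previously. This yields a $(k-1)$-quiet interval of length $N_0=\Lambda_{k-1}$. By $(B_{k-1})$, one of its steps holds $p(k-1)$ files of level at most $k-1$.

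The $p$ typical nodes run in the first step of the original interval lie on distinct spines. None of these spines can be finished within $R_k$ steps, so each has a node in the frontier throughout. This adds $p$ files of level $k$ and proves $(A_k)$.

\textbf{Lower bound on the makespan.} Write $R=R_{S-1}$ and $b=b_{S-1}$. In each of the first $\tau$ steps, a node of level $S$ is in the frontier. The conclusion of $(A_{S-1})$ would therefore require memory $M+1$. Moreover, every interval of full steps is $(S-1)$-quiet. So no interval of $R$ full steps begins with a step that runs only $(S-1)$-typical nodes.

Let $u$ be the number of non-full steps among the first $\tau$. By what precedes, at most $(R-1)(u+1)$ of the full steps run only $(S-1)$-typical nodes. By~\eqref{eq.typical}, at most $Kb/(2p)$ of them run some other node. Together with Lemma~\ref{lem.host}, this gives
\[
\tau\leq\frac{Kb}{2p}+R(u+1)\qquad\text{and}\qquad p\tau-u\geq(K-M)b.
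\]
Let $K$ tend to infinity with $b$ fixed. The second inequality gives $\tau\geq(1-o(1))Kb/p$, and the first then gives $u\geq(1-o(1))Kb/(2pR)$. Substituting this into the second, we obtain
\[
\frac{\tau}{Kb}\ \geq\ \frac1p\left(1+\frac1{2pR}\right)-o(1),
\]
where the error term does not depend on the schedule. By Lemma~\ref{lem.host},
\[
\frac{\Cmax}{\Copt}\ \geq\ \left(2-\frac1p+\frac{p-1}{2p^2R}\right)\frac{b}{b+p-1}-o(1).
\]
Increasing $\ell_{S-1}$ increases $b$ and leaves $R$ unchanged. If we choose first $\ell_{S-1}$ and then $K$ large enough, the right-hand side exceeds $2-1/p$.
\end{proof}

\section{Algorithms}\label{sec.algorithms}

We give two algorithms. The first is a list schedule, and it matches Theorem~\ref{thm.exact}. The second leaves processors idle on purpose, and is aimed at the bound of Theorem~\ref{thm.curve}.

\subsection{List scheduling with stacks}

The algorithm uses $q$ processors, each with a stack of frontier nodes. Initially one stack holds the root. Before each step, as long as one stack is empty and another has at least two nodes, the top node of the latter moves to the former. Each processor with a nonempty stack then pops and runs its top node, and pushes the children of that node by non-increasing class.

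\begin{theorem}\label{thm.stacks}
For $1\leq q\leq p$, this schedule has peak memory at most $q(M^*-1)+1$, and
\[
\Cmax\ \leq\ \frac nq+\left(1-\frac1q\right)h\ \leq\ \left(1+\frac{p-1}{q}\right)\Copt.
\]
\end{theorem}

\begin{proof}
\textbf{Memory.} Whenever a node is placed in an empty stack, initially or by a move, let its class be the \emph{budget} $\sigma$ of that stack. We maintain that the node in position $j$ from the bottom has class at most $\sigma-j+1$. Removing the top node preserves this property. If the top node $v$, in position $j$, is run, its $i$-th child takes position $j+i-1$ and has class at most $s(v)-i+1$, so the property is again preserved. During that step, the stack accounts for $j+\deg(v)\leq j-1+s(v)\leq\sigma$ units.

A moved node comes from a position $j\geq2$, so its class is at most $M^*-1$. Hence all budgets other than the initial one are at most $M^*-1$.

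\textbf{Makespan.} A step that runs fewer than $q$ nodes runs the whole frontier. There are at most $h$ such steps, each with at most $q-1$ idle processors. Thus $q\Cmax\leq n+(q-1)h$.
\end{proof}

Taking $q=p$ shows that the value $p(S-1)+1$ in Theorem~\ref{thm.exact} is exact. Letting $S$ grow gives the following characterization.

\begin{corollary}
Let $p\geq2$ and $\alpha\leq2-1/p$. An $(\alpha,\beta)$-approximation exists if and only if $\alpha=2-1/p$ and $\beta\geq p$.
\end{corollary}

\subsection{Parallel execution of delayed subtrees}

We now cut the tree into small subtrees and give each one a random schedule. The expected memory of this schedule is bounded by a non-increasing function of time, which allows us to pack the subtrees greedily. We first work with unboundedly many processors, and begin with a schedule in which nodes rarely wait.

\begin{lemma}\label{lem.wait}
Let $\mu>0$. A tree with $n$ nodes and class at most $S$ has a schedule without empty steps whose total waiting time is at most $\mu n$ and whose peak memory is at most $(1+\mu)(1+2/\mu)^{S-1}$.
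\end{lemma}

\begin{proof}
In each step, run the $r=\lceil|F|/(\mu+1)\rceil$ frontier nodes of lowest class. The number $w=|F|-r$ of waiting nodes satisfies $w\leq\mu r$, which bounds the waiting time. It also satisfies $r\leq(w+1)/\mu+1$.

Put $u_c=(1+\mu)(1+2/\mu)^{S-c}-\mu$ for $1\leq c\leq S$. We show that the frontier always has at most $u_c$ nodes of class at least $c$. This is true initially. Consider a step, and let $k$ be the highest class of a running node. Then $w+1\leq u_k$. For $c\geq k$, the number of nodes of class at least $c$ does not increase, by Lemma~\ref{lem.class}. For $c<k$, after the step this number is at most
\[
w+r(k-c+1)\ \leq\ (u_k+\mu)\left(1+\frac{k-c+1}{\mu}\right)-\mu\ \leq\ (u_k+\mu)\left(1+\frac2\mu\right)^{k-c}-\mu\ =\ u_c.
\]
Finally, the step uses memory at most $w+rk$. If $k>1$, this is at most $u_1$ by the last display. If $k=1$, it equals $|F|\leq u_1$.
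\end{proof}

We make no attempt to optimize constants, and set $\kappa=e^{600}$.

\begin{lemma}\label{lem.delay}
Let $S\geq5$. A tree with $n$ nodes and class at most $S$ has a random schedule with at most $2n$ steps and peak memory at most $\kappa S$, whose expected memory in step $t\geq1$ is at most $g(t)$. Here $g$ is non-increasing, $g(1)\leq S$, and $\sum_tg(t)\leq0.64\,Sn$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem.wait} with $\mu=S/300$. The schedule has $\ell\leq n$ steps, and its peak is at most $(1+\mu)e^{2S/\mu}\leq\kappa S$. For $1\leq i\leq\ell$, let $f(i)$ be the larger of $2$ and the memory of step $i$, and let $f(i)=0$ elsewhere. Only the last step can use a single unit, so $A=\sum_if(i)\leq(2+\mu)n$.

We let the root wait for $d$ steps before this schedule begins, with $d$ uniform in $\{0,\dots,n-1\}$. The expected memory in step $t$ is then at most
\[
E(t)=\frac{\max\{n-t,0\}}{n}+\frac1n\sum_{i=t-n+1}^{t}f(i),
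\]
and $\sum_tE(t)\leq A+n/2$. For $t\geq\ell$, the function $E$ is non-increasing. For $t\leq\ell$, we have $E(t)=1+\frac1n\sum_{i=1}^t(f(i)-1)$, so that
\[
1+\frac tn\ \leq\ E(t)\ \leq\ E(\ell)=1+\frac{A-\ell}{n}.
\]
Take $g(t)=E(\max\{t,\ell\})$. Then $g(1)\leq3+\mu\leq S$. Using $\ell(2n-3\ell/2)\leq2n^2/3$ and $S\geq5$, we get
\[
\sum_tg(t)\ \leq\ A+\frac n2+\frac{\ell(A-3\ell/2)}{n}\ \leq\ \left(\frac{19}{6}+2\mu\right)n\ \leq\ 0.64\,Sn.\qedhere
\]
\end{proof}

It remains to turn a bound on the expected memory into a bound on the peak. A long schedule may well contain overloaded steps, but they involve so little work that we can afford to serialize them.

\begin{theorem}\label{thm.delays}
There are absolute constants $\beta_0$ and $c_0$ with the following property. For every $\beta\geq\beta_0$, every $p$ and every tree with $M^*\geq5$, one can compute in expected polynomial time a schedule of peak memory at most $\beta M^*$ with
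\[
\Cmax\ \leq\ 0.66\,\frac n\beta+\frac np+c_0h.
\]
\end{theorem}

\begin{proof}
Put $S=M^*$ and $\eta=1/400$, and let
\[
G=(1-4\eta)\beta S,\qquad\Theta=(1+\eta)G+\kappa S,\qquad\delta=\exp\left(-\frac{\eta^2\beta}{6\kappa}\right).
\]
Choose $\beta_0$ so that $\beta\geq2\kappa/\eta$ and $2\delta\leq\eta/\beta$ for all $\beta\geq\beta_0$.

\textbf{Splitting the tree.} A node is \emph{heavy} if its subtree has more than $\eta n/\beta$ nodes. The heavy nodes form a tree of class at most $S$ that contains the root. This tree has at most $\beta/\eta$ leaves, and hence at most $\beta h/\eta$ nodes. We schedule it by Theorem~\ref{thm.stacks} on $k=\lfloor\eta\beta\rfloor$ processors. This takes memory at most $kS$ and at most $c_0h$ steps, with $c_0=2/\eta^2+1$.

The maximal subtrees without heavy nodes are called \emph{jobs}. A job is \emph{released} when the parent of its root is run. Each heavy step releases at most $kS$ jobs, and we number the jobs in order of release.

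\textbf{A tentative schedule of the jobs.} Draw the schedules of Lemma~\ref{lem.delay} independently for all jobs. Let $g_j$ be the function associated with job $j$, extended by $0$ for $t\leq0$. Put $r_0=0$, and let $r_j$ be the least integer $r\geq r_{j-1}$ such that
\[
\sum_{i<j}g_i(r+1-r_i)\leq G-S.
\]
Job $j$ is \emph{admitted} just before step $r_j+1$, and follows its random schedule from that step on. The numbers $r_j$ do not depend on the random choices.

Let $\Gamma(t)=\sum_jg_j(t-r_j)$. Each $g_j$ is at most $S$ and is non-increasing on the positive integers, so $\Gamma(t)\leq G$ for all $t$. By minimality of the $r_j$, we have $\Gamma(t)>G-S$ for $1\leq t\leq\max_jr_j$. Since $\sum_t\Gamma(t)\leq0.64\,Sn$, the number of tentative steps is at most
\begin{equation}\label{eq.tentative}
\frac{0.64\,Sn}{G-S}+\frac{2\eta n}{\beta}\ \leq\ \left(\frac{0.64}{1-5\eta}+2\eta\right)\frac n\beta.
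\end{equation}

Call a step \emph{overloaded} if the admitted jobs use more than $\Theta$ units in it. Fix a node of a job and condition on the schedule of that job, which determines the step of the node. This step is overloaded only if the other jobs use more than $(1+\eta)G$ units. Their memories are independent, lie in $[0,\kappa S]$, and have total expectation at most $G$. By Chernoff's bound, the probability of this event is at most $\exp(-\eta^2G/(3\kappa S))\leq\delta$.

By Markov's inequality, with probability at least $1/2$, at most $2\delta n\leq\eta n/\beta$ nodes run in overloaded steps. We repeat the draw until this holds.

\textbf{Removing the overloads.} Consider a maximal interval of overloaded steps, and the jobs admitted by its last step. Let $x_j$ and $y_j$ be the numbers of frontier nodes of job $j$ before and after the interval. We take $x_j=0$ if step $r_j+1$ lies in the interval. The neighbouring steps are not overloaded, so $\sum_jx_j\leq\Theta$ and $\sum_jy_j\leq\Theta$.

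We replace the interval by a sequence of turns. During its turn, a job performs alone all the nonempty steps that it had in the interval. The jobs with $y_j<x_j$ go first. The others follow by increasing index, and a new job is admitted at the beginning of its turn. Admissions therefore still occur by increasing index.

Between turns, the number of frontier nodes first decreases and then increases, so it never exceeds $\Theta$. During a turn, the jobs use at most $\Theta+\kappa S$ units. Over all the intervals, the turns take at most $\eta n/\beta$ steps.

\textbf{Inserting the heavy steps.} Whenever a job is to be admitted but has not been released, we suspend all jobs and perform heavy steps until it is released. Any remaining heavy steps are performed at the end. A heavy step thus occurs only when all previously released jobs have been admitted, so at most $kS$ jobs are ever released but not admitted. Finally, we split each step into steps of at most $p$ nodes. This adds at most $n/p$ steps.

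\textbf{Memory.} The heavy nodes use at most $kS$ units, and so do the roots of the released jobs not yet admitted. The peak is therefore at most
\[
2kS+\Theta+\kappa S\ \leq\ 2\eta\beta S+(1-3\eta)\beta S+2\kappa S\ \leq\ \beta S.
\]

\textbf{Makespan.} We add to~\eqref{eq.tentative} the turns, the heavy steps and the steps created by splitting. The claimed bound follows from $0.64/(1-5\eta)+3\eta<0.66$.

\textbf{Complexity.} Each draw is built and checked in polynomial time, and the expected number of draws is at most two.
\end{proof}

\begin{corollary}\label{cor.curve}
There is an absolute constant $C$ such that the following holds for $C\leq\beta\leq p/C$.
\begin{enumerate}
\item[(i)] On the class of trees with $M^*\neq4$, an $(\alpha,\beta)$-approximation exists if and only if
\[
\alpha\geq1+\frac{p-1}{\lfloor(3\beta-1)/2\rfloor}.
\]
\item[(ii)] On the class of all trees, one exists with $\alpha=1+(p-1)/\lfloor(4\beta-1)/3\rfloor$.
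\end{enumerate}
Consequently, the infimum of $\alpha\beta$ over all achievable pairs is $2p/3+O(\sqrt p)$ for the first class. For the second class, it lies between $2p/3$ and $3p/4+O(\sqrt p)$.
\end{corollary}

\begin{proof}
Take $C=\max\{\beta_0,150(c_0+1)\}$ and $q=\lfloor(3\beta-1)/2\rfloor$, so that $q\leq p$. The lower bounds are those of Theorem~\ref{thm.curve}. For the upper bounds, we distinguish cases according to $M^*$.

If $M^*\leq2$, the tree is a path and its sequential schedule is optimal for both objectives. If $M^*=3$, Theorem~\ref{thm.stacks} with $q$ processors uses memory at most $2q+1\leq3\beta$. If $M^*\geq5$, Theorem~\ref{thm.delays} gives a makespan ratio of at most
\[
0.66\,\frac p\beta+1+c_0\ \leq\ \frac{2p}{3\beta}\ \leq\ \frac pq\ \leq\ 1+\frac{p-1}{q}.
\]
This proves (i). If $M^*=4$, we apply Theorem~\ref{thm.stacks} with $q'=\lfloor(4\beta-1)/3\rfloor\leq q$ processors, which uses memory at most $3q'+1\leq4\beta$. This proves (ii). The upper bounds on $\alpha\beta$ follow by taking $\beta=\sqrt p$ for large $p$.
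\end{proof}

\section{Conclusion}

In the pebble game model, $2-1/p$ is the smallest makespan ratio compatible with any bounded memory ratio. On trees with $M^*\geq3$, guaranteeing it costs exactly $p(M^*-1)+1$ units of memory in the worst case. For larger makespan ratios, the logarithm in the bound of~\cite{EMSV} can be removed, and the best product of the two ratios is $\Theta(p)$.

The leading constant of this product lies between $2/3$ and $3/4$, and we have not determined it. To show that it equals $2/3$, it would suffice to treat the trees with $M^*=4$. The constant $C$ of Corollary~\ref{cor.curve} is very large, so the second algorithm is only of theoretical interest. A complete description of the trade-off when $\beta$ or $p/\beta$ is small also remains open.

\begin{thebibliography}{99}

\bibitem{ABM} G.~Aupy, C.~Brasseur, and L.~Marchal. Dynamic memory-aware task-tree scheduling. In \emph{Proc. IPDPS}, 2017.

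\bibitem{BJR} D.~Bernstein, J.~M. Jaffe, and M.~Rodeh. Scheduling arithmetic and load operations in parallel with no spilling. \emph{SIAM J. Comput.}, 18(6), 1989.

\bibitem{BGM} G.~E. Blelloch, P.~B. Gibbons, and Y.~Matias. Provably efficient scheduling for languages with fine-grained parallelism. \emph{J. ACM}, 46(2), 1999.

\bibitem{BL} R.~D. Blumofe and C.~E. Leiserson. Space-efficient scheduling of multithreaded computations. \emph{SIAM J. Comput.}, 27(1), 1998.

\bibitem{BPY} T.~B\"ohnlein, P.~A. Papp, and A.~N. Yzelman. Red-blue pebbling with multiple processors: time, communication and memory trade-offs. arXiv:2409.03898, 2024.

\bibitem{Brent} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM}, 21(2), 1974.

\bibitem{EMSV} L.~Eyraud-Dubois, L.~Marchal, O.~Sinnen, and F.~Vivien. Parallel scheduling of task trees with limited memory. \emph{ACM Trans. Parallel Comput.}, 2(2), 2015. arXiv:1410.0329.

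\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Graham} R.~L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.}, 17(2), 1969.

\bibitem{Hu} T.~C. Hu. Parallel sequencing and assembly line problems. \emph{Oper. Res.}, 9(6), 1961.

\bibitem{Lamprou} I.~Lamprou, P.~Xanthopoulos, E.~Filhol, Z.~Zhang, D.~Barthou, Y.~Yuan, T.~Su, and D.~Soudris. Memory-aware scheduling of large task graphs. arXiv:2611.36304, 2026.

\bibitem{LMR} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.

\bibitem{Liu} J.~W.~H. Liu. An application of generalized tree pebbling to sparse matrix factorization. \emph{SIAM J. Algebraic Discrete Methods}, 8(3), 1987.

\bibitem{SU} R.~Sethi and J.~D. Ullman. The generation of optimal code for arithmetic expressions. \emph{J. ACM}, 17(4), 1970.

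\end{thebibliography}

\end{document}
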